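\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\LARGE\bf Funnel-based Reachability with Near-Minimal Peak Input\\ for Fully Actuated Systems Learned by Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the input needed to steer a fully actuated system in $\R^n$, with known input matrix and unknown Lipschitz drift, into a goal set by a deadline, given $N$ noisy samples of the drift. A funnel centered on a trajectory planned for the Gaussian process mean meets the deadline for every data set. Suppose also that the drift lies in a Mat\'ern ball of smoothness $\nu>2$, the input matrix is smooth, the goal is regular and separated from the initial set, and the samples form a grid on a box with the nearly optimal trajectories in its interior. Then, with high probability, the peak Euclidean norm of the input until arrival exceeds the least value possible for a known drift by at most $N^{-(\nu+1/2)/(2\nu+n)}$, up to constant and logarithmic factors. Pointwise error bounds give only $\nu$ in place of $\nu+1/2$. If the initial set has interior points, no sequential sampling rule and causal controller attain a better exponent.
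\end{abstract}

\section{INTRODUCTION}

A controller designed from data should come with two guarantees: that it completes its task, and that the actuators can deliver what it commands. For a fully actuated system, enough feedback gain provides the first. The second is harder, because a small input can succeed only by making use of the unknown dynamics.

Gaussian processes (GPs) \cite{rw} provide a model of these dynamics together with error bounds. Gorantla, Chatrola, Bhagiya, Saoud, and Jagtap \cite{source} combined a GP with funnel control \cite{irs,br}. Their Theorem IV.1 states that the goal is reached in finite time with probability at least $(1-\varepsilon)^n$. Their control law cancels the learned drift, and they leave input constraints as future work.

Reaching a goal with certainty in a prescribed time is now known to be possible without learning \cite{stt,vcz}. Input limits have been handled by sufficient feasibility conditions \cite{mishra}, by widening the funnel \cite{berger}, and by learning funnels from demonstrations \cite{trakas}, where the semi-global certificate requires the actuators to dominate the nominal drift. In \cite{dong}, a feedback threshold is compared with the least input needed by a scalar plant. GP-based Hamilton--Jacobi methods \cite{akametalu,oh} admit bounded inputs and treat the model error as an adversary within a pointwise confidence set. To our knowledge, the literature does not determine how closely the least necessary input can be approached with $N$ samples.

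This work answers that question up to logarithmic factors, for Mat\'ern smoothness $\nu>2$ and under the assumptions of Section~\ref{sec:problem}. Our controller always meets the deadline. With high probability its peak input until arrival is within $N^{-(\nu+1/2)/(2\nu+n)}$ of the optimum for the true system, and the actuators need not dominate the drift. This is polynomially smaller than the best uniform error of the model, which is of order $N^{-\nu/(2\nu+n)}$. A lower bound with the same exponent holds for every admissible input matrix and every initial set that has interior points and is disjoint from the goal. Unlike the law in \cite{source}, ours needs an offline optimal control computation for the given initial state.

Several ideas are borrowed. Confining the state near a planned reference is used in \cite{stt,vcz}. The gain of one dimension from integrating an estimated vector field along a curve is due to Koltchinskii, Sakhanenko, and Cai \cite{ksc}, for uncontrolled integral curves; see also \cite{sakh,chang}. Here the curve is chosen by optimizing over the data, and its speed may vanish. Our lower bound adapts the hidden-bump argument of \cite{scarlett} to controllers that can observe the drift while they move.

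Section~\ref{sec:problem} states the problem. Section~\ref{sec:gp} bounds the GP error along trajectories. Section~\ref{sec:funnel} gives the controller and the upper and lower bounds, and Section~\ref{sec:case} works through an example.

\section{PROBLEM FORMULATION}\label{sec:problem}
\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_\infty$ for the supremum norm of a function, and $D\phi$ for a Jacobian. The Sobolev space of order $s$ is $H^s$. The reproducing kernel Hilbert space of a kernel $k$ is $\mathcal H_k$, with norm $\|\cdot\|_k$. For $Y\subset\R^n$, let
\[
Y^\rho=\{y: y+[-\rho,\rho]^n\subset Y\}.
\]
Curves are Lipschitz. The positive constants $c,C$ may change from line to line. They depend only on $g$, the sets, the deadline, and the kernel and parameters in the assumptions in force. They never depend on the particular $f$, the data, $x_0$, $N$, $\varepsilon$, or $\rho$.

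\subsection{Problem Formulation}

Consider the system
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
with $f$ unknown and $g$ known. We are given a deadline $T>0$, a compact box $X$, and compact initial and goal sets $X_a,X_b\subset X$, where $X_b$ has nonempty interior.

\begin{assumption}\label{A1}
The map $f$ is $L$-Lipschitz and $\|f\|_\infty\le L$. The map $g$ is bounded and Lipschitz, and $G=gg^T$ is uniformly positive definite.
\end{assumption}

\begin{assumption}\label{A2}
At points $x^{(1)},\dots,x^{(N)}\in X$ fixed in advance, we observe $y^{(j)}=f(x^{(j)})+w^{(j)}$, with independent $w^{(j)}\sim\mathcal N(0,\sigma_f^2I_n)$.
\end{assumption}

Put $g^+=g^TG^{-1}$. Under a drift $\phi$, the least peak input that produces a curve $\gamma:[0,\tau]\to\R^n$ is
\[
J_\phi(\gamma)=\esssup_{t\le\tau}\|g^+(\gamma)(\dot\gamma-\phi(\gamma))\|,
\]
with the value $0$ if $\tau=0$. Our benchmark is
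\[
u_f^*(x_0)=\min\{J_f(\gamma):\gamma(0)=x_0,\ \gamma(\tau)\in X_b,\ \tau\le T\}.
\]
No controller meets the deadline with a smaller peak, even if it knows $f$. The minimum is attained: a minimizing sequence has bounded speeds, so a subsequence converges uniformly with weak-$*$ convergent derivatives, and $J_f$ is lower semicontinuous under this convergence. A straight segment shows that $u_f^*\le A-1$ on $X_a$, where
\[
A=1+\|g^+\|_\infty\big(L+\operatorname{diam}(X_a\cup X_b)/T\big).
\]
The next two assumptions are used only for input bounds.

\begin{assumption}\label{A3}
There are $d_0\in(0,1]$ and $c_b>0$ such that:

(a) $\operatorname{dist}(X_a,X_b)\ge d_0$;

(b) $\operatorname{dist}(y,X_b^\rho)\le c_b\rho$ for all $y\in X_b$ and $\rho\le d_0$;

(c) every curve from $x_0\in X_a$ to $X_b$ with duration at most $T$ and $J_f\le u_f^*(x_0)+d_0$ lies in $X^{d_0}$.
\end{assumption}

Every convex goal satisfies (b) with suitable constants. Condition (c) says that the data cover the relevant region. It holds for all $f$ in Assumption~\ref{A1} if $X^{d_0}$ contains all points within distance $T(L+A\|g\|_\infty)$ of $X_a$.

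\begin{assumption}\label{A4}
The kernel $k$ is a Mat\'ern kernel on $\R^n$ of smoothness $\nu$, and $\|f_i\|_k\le B$ for all $i$. The map $g$ is smooth, with bounded derivatives of each order.
\end{assumption}

In this case $\mathcal H_k=H^s(\R^n)$ with equivalent norms, where $s=\nu+n/2$ \cite{wendland}.

A \emph{controller} is any causal rule that computes the input from the state history and gives unique closed-loop solutions. Its \emph{excess} at $(f,x_0)$ is the essential supremum of $\|u\|$ up to the first arrival in $X_b$, minus $u_f^*(x_0)$. The excess is $+\infty$ if the deadline is missed.

\begin{problem}\label{prob}
Construct from the data a controller that steers every $x_0\in X_a$ into $X_b$ by time $T$, with an excess of the smallest possible order in $N$.
\end{problem}

\section{GAUSSIAN PROCESS APPROXIMATION}\label{sec:gp}

For a continuous kernel $k$ and a noise parameter $\lambda>0$, the posterior mean of $f_i$ is
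\begin{equation}\label{mean}
\mu_i(x)=\bar k(x)^T(K+\lambda I_N)^{-1}y_i,
\end{equation}
where $\bar k(x)=[k(x^{(j)},x)]_j$, $K=[k(x^{(j)},x^{(l)})]_{j,l}$, and $y_i=[y_i^{(j)}]_j$. We write $e=f-\mu$.

In the rest of this section, Assumptions~\ref{A1}--\ref{A4} hold with $\nu>2$. Let $N\ge3$ and $\varepsilon\in(0,1)$, let $q=\max_{x\in X}\min_j\|x-x^{(j)}\|$ be the fill distance, and set
\begin{equation}\label{rate}
\begin{gathered}
\lambda=\ln(N/\varepsilon),\qquad h=(\lambda q^n)^{1/(2s)},\\
r=h^{\nu+1/2}\sqrt{\ln(2+1/h)}.
\end{gathered}
\end{equation}
We assume $h\le c$. Since $\lambda\ge1$, comparison of volumes gives $h^{2s}\ge q^n\ge c/N$.

Fix a linear operator that extends $v|_X$ to a function $\tilde v$ supported in a fixed ball, and is bounded both from $L^2(X)$ to $L^2(\R^n)$ and from $H^s(X)$ to $H^s(\R^n)$. Stein's operator \cite{stein} followed by a cutoff has these properties, by interpolation for noninteger $s$. We also use the sampling inequality \cite{alt}: for $q\le c$ and $v\in H^s(X)$,
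\begin{equation}\label{sampling}
\|v\|_{L^2(X)}^2\le Cq^n\sum_jv(x^{(j)})^2+Cq^{2s}\|v\|_{H^s(X)}^2.
\end{equation}
The first lemma bounds averages of the error. For point values, its split into bias and noise appears in \cite{vakili}.

\begin{lemma}\label{lem:avg}
Let $\mathsf m$ be a deterministic finite positive measure on $\R^n$, let $|\alpha|\le2$, and let $K_0\ge1$. With probability at least $1-2(\varepsilon/N)^{K_0}$,
\[
\Big|\int\partial^\alpha\tilde e_i\,d\mathsf m\Big|\le C\sqrt{K_0}\,h^{\nu-|\alpha|}\,\mathcal I(\mathsf m)^{1/2},
\]
where $\mathcal I(\mathsf m)=\iint\exp(-\frac{\|x-x'\|}{2h})\,d\mathsf m(x)\,d\mathsf m(x')$.
\end{lemma}

\begin{proof}
Let $\ell\in\mathcal H_k$ represent $v\mapsto\int\partial^\alpha\tilde v\,d\mathsf m$. Put $Sv=[v(x^{(j)})]_j$ and $Q=I+\lambda^{-1}S^*S$. Then $\mu_i=\lambda^{-1}Q^{-1}S^*y_i$, so
\[
e_i=Q^{-1}f_i-\lambda^{-1}Q^{-1}S^*w_i.
\]
The posterior variance of the functional is
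\[
\sigma_\ell^2=\langle\ell,Q^{-1}\ell\rangle=\sup\{\langle\ell,v\rangle^2:\langle v,Qv\rangle\le1\}.
\]
Since $I\preceq Q$ and $\lambda^{-1}S^*S\preceq Q$, the Gaussian variable $\langle\ell,e_i\rangle$ has mean at most $B\sigma_\ell$ in modulus and variance at most $\sigma_f^2\sigma_\ell^2/\lambda$. Hence $|\langle\ell,e_i\rangle|\le(B+\sigma_f\sqrt{2K_0})\sigma_\ell$ with the stated probability.

To bound $\sigma_\ell$, let $\langle v,Qv\rangle\le1$. Then $\|\tilde v\|_{H^s}\le C$, and \eqref{sampling} gives $\|\tilde v\|_{L^2}^2\le C(\lambda q^n+q^{2s})\le Ch^{2s}$. With $\mathcal F$ the Fourier transform, it follows that
\[
\int(h^{-2}+\|\omega\|^2)^s|\mathcal F\tilde v|^2d\omega\le C.
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\langle\ell,v\rangle^2&\le C\int(h^{-2}+\|\omega\|^2)^{|\alpha|-s}|\mathcal F\mathsf m|^2d\omega\\
&=Ch^{2(\nu-|\alpha|)}\iint\Phi\Big(\frac{x-x'}h\Big)d\mathsf m(x)\,d\mathsf m(x'),
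\end{align*}
where $\mathcal F\Phi=(1+\|\omega\|^2)^{|\alpha|-s}$. The function $\Phi$ is a Mat\'ern kernel of smoothness $\nu-|\alpha|>0$, so $0\le\Phi(x)\le C\exp(-\|x\|/2)$.
\end{proof}

A curve planned from the data is not deterministic, so Lemma~\ref{lem:avg} does not apply to it. We will compare it with a finite-dimensional family of deterministic curves. Put $P(x,p)=\|g(x)^Tp\|$. An \emph{extremal of $\phi$ with level $a\ge0$} is a solution, with $p\ne0$, of
\begin{equation}\label{ham}
\dot x=\phi(x)+a\nabla_pP,\quad \dot p=-D\phi(x)^Tp-a\nabla_xP.
\end{equation}
Denote the right side by $F_\phi(x,p)$. If $\|\phi\|_{C^2}\le C$, $a\le A$, and $\|p(0)\|=1$, then $\|\dot p\|\le C\|p\|$. The solution therefore exists on $[0,T]$ and stays in a region $c\le\|p\|\le C$, on which $F_\phi$ is bounded and $C$-Lipschitz.

For $\theta=(x_0,p_0,a)$ with $x_0\in X_a$, $\|p_0\|=1$, and $a\in[0,A]$, let $(x_\theta,p_\theta)$ be the extremal of the true drift $f$ with these initial values and level. The map $(\theta,t)\mapsto x_\theta(t)$ is $C$-Lipschitz. Define
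\[
\Theta=\{\theta:\max_{t\le T}\|x_\theta(t)-x_0\|\ge d_0/2\}.
\]

\begin{lemma}\label{lem:ext}
(a) Let $\phi\in C^1$. Suppose $\gamma$ has positive duration and minimizes $J_\phi$ among uniformly nearby curves with the same duration and end points. Then $\gamma$ is the $x$-component of an extremal of $\phi$ with level $J_\phi(\gamma)$ and $\|p(0)\|=1$.

(b) For $\theta\in\Theta$, the interval $[0,T]$ splits into at most $C$ intervals $I$ such that
\[
\iint_{I^2}\exp\Big(-\frac{\|x_\theta(t)-x_\theta(t')\|}{2h}\Big)dt\,dt'\le Ch\ln(2+1/h).
\]
If $B$ is below a positive threshold depending on $k,g,T,d_0$, the logarithm can be omitted.
\end{lemma}

\begin{proof}
(a) If $J_\phi(\gamma)=0$, take any nonzero solution of $\dot p=-D\phi^Tp$. Otherwise, $\gamma$ locally solves the problem of minimizing $a$ subject to
\[
\dot x=\phi(x)+ag(x)v,\quad\dot a=0,\quad\|v\|\le1,
\]
with the end points of $x$ fixed. Pontryagin's maximum principle gives multipliers $(p,p_a,\lambda_0)\ne0$ with $\dot p_a=-p^Tgv$, $p_a(0)=0$, and $p_a(\tau)=-\lambda_0$. If $p\equiv0$, all multipliers vanish. As $p$ solves a linear equation, it is therefore nowhere zero. The maximum condition gives $v=g^Tp/P$, and the state and adjoint equations become \eqref{ham}. In both cases we may rescale $p$.

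(b) We show that velocity and acceleration cannot both be small. Along \eqref{ham} with $\phi=f$, the terms containing $a$ cancel in $\dot P$. Thus $\dot P=\chi P$, where
\[
\chi(x,p)=\big(\nabla_xP\cdot f-\nabla_pP\cdot Df^Tp\big)/P.
\]
This function is homogeneous of degree zero in $p$. So $\pi=ap/P$ satisfies $\|\pi\|\le C$ and
\begin{align*}
\dot x&=f+G\pi,\\
\dot\pi&=-Df^T\pi-\tfrac12\nabla_x(\pi^TG\pi)-\chi(x,\pi)\pi,
\end{align*}
with the last term read as $0$ at $\pi=0$. That term is continuous, and its first derivatives are bounded for $0<\|\pi\|\le C$ because $\|f\|_{C^2}\le C$. Hence $Y=(x,\pi)$ solves an autonomous equation with a bounded $C$-Lipschitz right side. Consequently $\dot Y$ is Lipschitz and $\|\ddot Y\|\le C\|\dot Y\|$ almost everywhere.

Since $\theta\in\Theta$, we have $\|\dot Y\|\ge d_0/(2T)$ at some time. By Gr\"onwall's inequality, $\|\dot Y\|\ge c$ at all times. The identity $\ddot x=Df\,\dot x+(DG\,\dot x)\pi+G\dot\pi$ now shows that
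\[
\|\dot x\|+\|\ddot x\|\ge c,
\]
and that $\dot x$ and $\ddot x$ are $C$-Lipschitz.

We can thus split $[0,T]$ into at most $C$ intervals, on each of which one coordinate satisfies either $|\dot x_j|\ge c$ throughout or $|\ddot x_j|\ge c$ throughout. In the second case, split once more at the zero of $\dot x_j$, if there is one. On each resulting interval $I$, the derivative $\dot x_j$ has one sign and $|\dot x_j(t)|\ge c|t-t_0|$ for an end point $t_0$ of $I$. Therefore
\[
|x_j(t)-x_j(t')|\ge c\,|t-t'|\,|t-t_0|.
\]
The integral over $t'$ is at most $\min\{T,Ch/|t-t_0|\}$, and integration over $t$ gives the claim.

Finally, $ca\le\|\dot x-f\|\le Ca$ and $d_0/2\le T(\|f\|_\infty+Ca)$, with constants depending only on $g$. For small $B$ this gives $a\ge c$ and then $\|\dot x\|\ge c$. Only the first case is then needed, and the double integral is at most $Ch$.
\end{proof}

\begin{proposition}\label{prop}
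With probability at least $1-\varepsilon$, the following hold for all $i$, $\theta\in\Theta$, and $t\le T$:
\begin{align}
\|\partial^\alpha\tilde e_i\|_\infty&\le Ch^{\nu-|\alpha|},&|\alpha|&\le2,\label{point}\\
\Big|\int_0^t\partial^\alpha\tilde e_i(x_\theta(t'))\,dt'\Big|&\le Crh^{-|\alpha|},&|\alpha|&\le1.\label{line}
\end{align}
\end{proposition}

\begin{proof}
Let $\vartheta=\min\{1,\nu-2\}/2$, so that $H^s$ embeds in $C^{2,\vartheta}$. Take nets of mesh $N^{-2/\vartheta}$ in the ball supporting $\tilde e$ and in $\Theta\times[0,T]\subset\R^{2n+2}$. They are deterministic and have at most $CN^{(4n+4)/\vartheta}$ points.

At each point of the first net, apply Lemma~\ref{lem:avg} to a Dirac measure. At each point $(\theta,t)$ of the second, apply it to the images under $x_\theta$ of Lebesgue measure on $I\cap[0,t]$, for the intervals $I$ of Lemma~\ref{lem:ext}(b). Require also that $|w_i^{(j)}|\le\sigma_f\sqrt{2K_0\lambda}$ for all $i,j$. Each of these polynomially many requirements fails with probability at most $2(\varepsilon/N)^{K_0}$. For a large constant $K_0$, they all hold with probability at least $1-\varepsilon$. This gives \eqref{point} and \eqref{line} on the nets.

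The mean $\mu_i$ minimizes $\|v\|_k^2+\lambda^{-1}\|Sv-y_i\|^2$. Comparison with $v=f_i$ gives $\|\mu_i\|_k^2\le B^2+2K_0\sigma_f^2N$, and hence $\|\tilde e_i\|_{C^{2,\vartheta}}\le C\sqrt N$. Passing from the nets to arbitrary points changes the left sides by at most $CN^{-3/2}\le Ch^{2s}\le Ch^{\nu+1/2}$.
\end{proof}

\section{REACHABILITY USING FUNNEL-BASED CONTROL}\label{sec:funnel}

Choose $\rho>0$ with $X_b^\rho\ne\emptyset$. For $x_0\in X_a$, let $\eta:[0,\tau]\to X$ be any solution of
\begin{equation}\label{plan}
\min\{J_\mu(\eta):\eta(0)=x_0,\ \eta(\tau)\in X_b^\rho,\ \tau\le T\},
\end{equation}
where the minimum is over curves in $X$. A segment is feasible, and the minimum is attained for the same reason as before. Set $\eta(t)=\eta(\tau)$ for $t>\tau$.

We use the funnel $|x_i-\eta_i(t)|<\rho$, with the logarithmic transformation used in \cite{br,source}:
\[
z=x-\eta(t),\qquad\xi_i(z)=\ln\frac{\rho+z_i}{\rho-z_i}.
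\]
The control law is
\begin{equation}\label{law}
u=g^+(x)\big(\dot\eta(t)-\mu(\eta(t))-\rho\,\xi(z)\big).
\end{equation}
The factor $\rho$ keeps the gain of order one near the center, however narrow the funnel is. The feedback therefore responds to the time integral of the model error, which is smaller than its peak.

\begin{theorem}\label{thm:upper}
Consider \eqref{sys} under Assumptions~\ref{A1} and \ref{A2}, with the mean \eqref{mean} and the law \eqref{law}.

(i) For every data set and every $x_0\in X_a$, the closed loop has a unique solution on $[0,\infty)$, the input is bounded, and $x(t)\in X_b$ for all $t\ge\tau$, where $\tau\le T$.

If Assumption~\ref{A3} also holds, there are $c,C>0$ such that, for $\rho\le c$, the bound
\begin{equation}\label{main}
\esssup_{t\le\tau}\|u(t)\|\le u_f^*(x_0)+C\rho\quad\text{for all }x_0\in X_a
\end{equation}
holds in each of the following cases:

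(ii) whenever $C\max_X\|f-\mu\|\le\rho$, for any continuous kernel and any $\lambda>0$;

(iii) with probability at least $1-\varepsilon$, if Assumption~\ref{A4} holds with $\nu>2$, $N\ge3$, $\lambda$ and $r$ are given by \eqref{rate}, and $Cr\le\rho$.
\end{theorem}

\begin{proof}
For a curve $\gamma$ in $X$, write
\[
\Delta(\gamma)=\max_t\Big\|\int_0^te(\gamma(t'))\,dt'\Big\|.
\]

\emph{Step 1: invariance.} The closed loop is
\begin{equation}\label{err}
\dot z=f(\eta+z)-\mu(\eta)-\rho\,\xi(z),\qquad z(0)=0.
\end{equation}
The right side is continuous in $t$ and locally Lipschitz in $z\in(-\rho,\rho)^n$. Let $M_0=L+\max_X\|\mu\|$. Since $\xi_i$ has the sign of $z_i$, we have $z_i\dot z_i<0$ whenever $\rho|\xi_i|>M_0$. Thus $\rho|\xi_i|\le M_0$ at all times, and $z$ stays in a compact subset of $(-\rho,\rho)^n$. The solution is global and $u$ is bounded. As $\eta(t)\in X_b^\rho$ for $t\ge\tau$, part (i) follows.

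\emph{Step 2: the cost of feedback.} We claim that, if $J_\mu(\eta)\le A$ and $\Delta(\eta)\le\frac\rho4\exp(-(L+3)T)$, then
\begin{equation}\label{feedback}
\esssup_{t\le\tau}\|u(t)\|\le J_\mu(\eta)+C\rho.
\end{equation}
As long as $\|z\|\le\rho/2$, we have $\|\rho\,\xi(z)\|\le3\|z\|$. For $t\le\tau$, \eqref{err} then gives
\[
\|z(t)\|\le\Delta(\eta)+(L+3)\int_0^t\|z\|\,dt'.
\]
Gr\"onwall's inequality yields $\|z\|\le\rho/4$, so this bound persists up to time $\tau$. Since $g^+$ is bounded and Lipschitz, and $\|\dot\eta-\mu(\eta)\|\le A\|g\|_\infty$,
\[
\|u-g^+(\eta)(\dot\eta-\mu(\eta))\|\le C\|z\|.
\]
This proves \eqref{feedback}.

\emph{Step 3: the cost of the plan.} Let $\gamma:[0,\tau^*]\to\R^n$ attain $u_f^*(x_0)$. By Assumption~\ref{A3}, it lies in $X^{d_0}$ and $\tau^*\ge d_0/(L+A\|g\|_\infty)$. Suppose that, for all $x,x'\in X$,
\begin{equation}\label{hyp}
\Delta(\gamma)\le\rho,\qquad\|e(x)-e(x')\|\le\|x-x'\|+\rho.
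\end{equation}
Choose $y\in X_b^\rho$ with $\|y-\gamma(\tau^*)\|\le c_b\rho$. Put $W(t)=\int_0^te(\gamma)\,dt'$ and $v=W(\tau^*)+y-\gamma(\tau^*)$, and define
\[
\bar\gamma(t)=\gamma(t)-W(t)+tv/\tau^*.
\]
This curve joins $x_0$ to $y$ and stays within $C\rho$ of $\gamma$. It is therefore feasible in \eqref{plan} for $\rho\le c$. Moreover,
\[
\dot{\bar\gamma}-\mu(\bar\gamma)=[\dot\gamma-f(\gamma)]+[\mu(\gamma)-\mu(\bar\gamma)]+v/\tau^*.
\]
By \eqref{hyp} and the Lipschitz bound on $f$, the last two terms have norm at most $C\rho$. As $g^+$ is bounded and Lipschitz,
\begin{equation}\label{plancost}
J_\mu(\eta)\le J_\mu(\bar\gamma)\le u_f^*(x_0)+C\rho\le A.
\end{equation}
In case (ii), every curve in $X$ of duration at most $T$ has $\Delta\le T\max_X\|e\|$. The hypotheses of Steps 2 and 3 then hold, and \eqref{main} follows.

\emph{Step 4: the plan is an extremal.} We turn to (iii). The condition $Cr\le\rho\le c$ makes $h$ small, and we work on the event of Proposition~\ref{prop}. By Lemma~\ref{lem:ext}(a) and Assumption~\ref{A3}(a), $\gamma$ is an initial piece of some $x_\theta$ with $\theta\in\Theta$. So \eqref{line} gives $\Delta(\gamma)\le Cr$, and \eqref{point} gives $\|De\|\le1$ on $X$. Thus \eqref{hyp} and \eqref{plancost} hold. Using \eqref{point} again,
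\[
J_f(\eta)\le J_\mu(\eta)+Ch^\nu\le u_f^*(x_0)+d_0.
\]
By Assumption~\ref{A3}(c), $\eta$ lies in $X^{d_0}$, so the state constraint in \eqref{plan} is inactive. The field $\phi=f-\tilde e$ equals $\mu$ on $X$, and $\|\phi\|_{C^2}\le C$ by \eqref{point}. Lemma~\ref{lem:ext}(a) gives an extremal $Z=(\eta,p)$ of $\phi$ with level $a=J_\mu(\eta)\le A$ and $\|p(0)\|=1$.

\emph{Step 5: the error along the plan.} Now let $\theta=(x_0,p(0),a)$ and $Z_\theta=(x_\theta,p_\theta)$. On $[0,\tau]$,
\begin{gather*}
Z(t)-Z_\theta(t)=\int_0^t[F_\phi(Z)-F_\phi(Z_\theta)]\,dt'+R(t),\\
R(t)=\int_0^t\big(-\tilde e(x_\theta),\,D\tilde e(x_\theta)^Tp_\theta\big)\,dt'.
\end{gather*}
Gr\"onwall's inequality gives $\|Z-Z_\theta\|_\infty\le C\|R\|_\infty$. From \eqref{point} we get $\|R\|_\infty\le Ch^{\nu-1}$, so $\|\eta-x_\theta\|_\infty\le d_0/2$. Since $\|\eta(\tau)-x_0\|\ge d_0$, it follows that $\theta\in\Theta$.

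We may now use \eqref{line}, which is uniform in $\theta$. The matrix $V(t)=\int_0^tD\tilde e(x_\theta)\,dt'$ has norm at most $Cr/h$. The second component of $R$ equals $V^Tp_\theta-\int_0^tV^T\dot p_\theta\,dt'$. Hence $\|R\|_\infty\le Cr/h$, and
\begin{align*}
\Delta(\eta)&\le Cr+T\|D\tilde e\|_\infty\|\eta-x_\theta\|_\infty\\
&\le Cr+Ch^{\nu-2}r\le Cr.
\end{align*}
This constant does not depend on $\rho$. Step 2 therefore applies once $\rho/r$ exceeds a constant, and \eqref{feedback} and \eqref{plancost} give \eqref{main}. The event used is the same for all $x_0$.
\end{proof}

\begin{remark}\label{rem:rate}
Part (ii) applies on the confidence event of \cite{source} when $\rho\le c$ is at least a constant multiple of the width of the confidence band. Part (iii) allows a narrower funnel. On a uniform grid, $q\le CN^{-1/n}$, and for large $N$ the choice $\rho=Cr$ gives an excess of at most
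\begin{equation}\label{grid}
C\sqrt{\ln N}\,\Big(\frac{\ln(N/\varepsilon)}N\Big)^{\kappa},\qquad\kappa=\frac{\nu+1/2}{2\nu+n}.
\end{equation}
For small $B$, the last claim of Lemma~\ref{lem:ext} lets us take $r=h^{\nu+1/2}$ in all the proofs, which removes the factor $\sqrt{\ln N}$.

In terms of a constraint $\|u\|\le\bar u$, the task is impossible if $\bar u<u_f^*(x_0)$. If $\bar u\ge u_f^*(x_0)+C\rho$, then in case (iii) the law \eqref{law} reaches the goal without saturating, with probability at least $1-\varepsilon$.
\end{remark}

The next theorem shows that the exponent $\kappa$ cannot be improved.

\begin{theorem}\label{thm:lower}
Let $g$ and $k$ be as in Assumptions~\ref{A1} and \ref{A4}, with any $\nu>0$, and let $B,\sigma_f>0$. Suppose that $X_a$ has nonempty interior and is disjoint from $X_b$. There is $c>0$ with the following property.

Let $0<\varepsilon\le1/8$ and $N\ge\ln(1/\varepsilon)$. Consider any procedure, possibly randomized, that takes $N$ measurements with the noise of Assumption~\ref{A2}, at sequentially chosen points of $\R^n$, and then returns a controller for each $x_0\in X_a$. There is a smooth, compactly supported $f$ with $\|f_i\|_k\le B$ such that, with probability at least $\varepsilon$, the excess at some $x_0\in X_a$ is at least
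\[
c\,\big(\ln(1/\varepsilon)/N\big)^\kappa.
\]
If $n\ge2$ and the points are fixed in advance, $\ln(1/\varepsilon)$ can be replaced by $\ln(N/\varepsilon)$ in this bound.
\end{theorem}

\begin{proof}
We hide a weak tailwind along a late part of one of many optimal paths. In this proof $h>0$ is a small parameter, chosen in Step 4.

Let $\delta$ be the distance of the Riemannian metric $\|g^+(x)v\|$. This metric is smooth, complete, and uniformly equivalent to the Euclidean one. Write $\delta_b=\delta(\cdot,X_b)$. For the zero drift, $u_0^*=\delta_b/T$.

\emph{Step 1: separated paths.} Take a grid of spacing $K_1h$ in a fixed closed ball in the interior of $X_a$, where $K_1$ is a large constant. The function $\delta_b$ is bounded there. Hence $M\ge cK_1^{-n}h^{1-n}$ grid points, with $M\ge1$, have values of $\delta_b$ in one interval of length $h$. Let $\delta_0$ be the least of these values, so that $c\le\delta_0\le C$. Slide each point along a shortest geodesic toward $X_b$ until $\delta_b=\delta_0$. This gives points $x^1,\dots,x^M\in X_a$ at mutual distance at least $(K_1-C)h$.

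Let $\gamma_j:[0,T]\to\R^n$ be a shortest geodesic from $x^j$ to $X_b$, with constant speed $a_0=\delta_0/T$. Since $\delta(x^j,\gamma_l(T))\ge\delta_0$ for all $j,l$,
\begin{multline*}
\delta(x^j,\gamma_j(T))^2+\delta(x^l,\gamma_l(T))^2\\
\le\delta(x^j,\gamma_l(T))^2+\delta(x^l,\gamma_j(T))^2.
\end{multline*}
Mather's shortening lemma \cite[Cor.~8.2]{villani} states that minimizing geodesics with end points in a fixed compact set that satisfy this inequality also satisfy
\[
\delta(x^j,x^l)\le C\delta(\gamma_j(t),\gamma_l(t)),\quad t\in I_0:=[T/2,3T/4].
\]
The function $\delta_b$ is $1$-Lipschitz for $\delta$ and equals $a_0(T-t)$ along each $\gamma_j$. Therefore
\[
\delta(\gamma_l(t),\gamma_l(t'))=a_0|t-t'|\le\delta(\gamma_j(t),\gamma_l(t')),
\]
and so $\delta(\gamma_j(t),\gamma_l(t))\le2\delta(\gamma_j(t),\gamma_l(t'))$. We can thus fix $K_1$ so that the arcs $\gamma_j(I_0)$ are more than $2h$ apart in the Euclidean norm.

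\emph{Step 2: tailwinds.} Let $\psi\ge0$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. For small $b>0$, define
\[
f^j(x)=\frac bh\int_{I_0}\psi\Big(\frac{x-\gamma_j(t')}h\Big)\dot\gamma_j(t')\,dt'.
\]
The supports are disjoint and have volume at most $Ch^{n-1}$. Since $\|\gamma_j(t)-\gamma_j(t')\|$ is comparable to $|t-t'|$, we have $\|\partial^\alpha f^j\|_\infty\le C_\alpha bh^{-|\alpha|}$. Interpolation between integer Sobolev norms gives
\begin{equation}\label{norm}
\|f_i^j\|_k\le Cbh^{(n-1)/2-s}=Cbh^{-\nu-1/2}.
\end{equation}
As $\|\ddot\gamma_j\|\le C$,
\[
f^j(\gamma_j(t))=b\varpi(t)\dot\gamma_j(t)+O(bh),
\]
where $\varpi(t)=h^{-1}\int_{I_0}\psi((\gamma_j(t)-\gamma_j(t'))/h)\,dt'$. We have $0\le\varpi\le C$ everywhere and $\varpi\ge c$ on $I_0$. So $\int_0^T\varpi\ge2c_1T$ for a constant $c_1>0$.

Traverse the geodesic as $\gamma_j(\varsigma(t))$, where $\dot\varsigma=1-c_1b+b\varpi(\varsigma)$. For small $b$ this takes time
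\[
\int_0^T\frac{d\varsigma}{1-c_1b+b\varpi(\varsigma)}\le T-c_1bT+Cb^2\le T.
\]
The velocity minus $f^j$ is $(1-c_1b)\dot\gamma_j+O(bh)$. For small $h$ we conclude that
\begin{equation}\label{gain}
u_{f^j}^*(x^j)\le a_0-4\zeta,\qquad\zeta:=c_1a_0b/8.
\end{equation}

\emph{Step 3: no controller suits both drifts.} Suppose a controller has excess less than $\zeta$ at $(0,x^j)$, where $\zeta\le a_0/2$. Under the zero drift, the Riemannian speed is at most $\|u\|\le a_0+\zeta$. During $[0,T/4]$ the state thus stays within distance $3\delta_0/8$ of $x^j$. It meets neither $X_b$ nor the support of $f^j$, whose distance from $x^j$ is at least $\delta_0/2-Ch$. Since the deadline is met, the peak $u_1$ of the input on $[0,T/4]$ satisfies
\[
a_0T\le u_1T/4+3(a_0+\zeta)T/4,
\]
so $u_1\ge a_0-3\zeta$. By causality and uniqueness, the closed loop under $f^j$ is the same on $[0,T/4]$. By \eqref{gain}, the excess at $(f^j,x^j)$ is at least $\zeta$.

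\emph{Step 4: the data do not identify the drift.} Take $b=c_2h^{\nu+1/2}$, with $c_2$ so small that \eqref{norm} is at most $B$. Let $\PP_0$ and $\PP_j$ be the laws of the data and the randomization under the drifts $0$ and $f^j$. Let $\mathcal A_j$ be the event that the returned controller has excess less than $\zeta$ at $(0,x^j)$. By Step 3, it suffices to find $j$ with $\PP_0(\mathcal A_j^c)\ge\varepsilon$ or $\PP_j(\mathcal A_j)\ge\varepsilon$.

The chain rule for relative entropy gives
\[
\mathrm{KL}(\PP_0\|\PP_j)=\frac1{2\sigma_f^2}\,\mathbb E_0\sum_{l=1}^N\|f^j(x^{(l)})\|^2.
\]
The supports are disjoint, so for some $j$ this is at most $CNb^2/M\le CNh^{2s}$. Choose $h^{2s}=c_3\ln(1/\varepsilon)/N$. For small $c_3$, the parameter $h$ is as small as required, and the entropy is at most $\frac13\ln(1/\varepsilon)\le\ln(1/(4\varepsilon))$. The Bretagnolle--Huber inequality \cite[Ch.~2]{tsybakov} yields
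\[
\PP_0(\mathcal A_j^c)+\PP_j(\mathcal A_j)\ge\tfrac12\exp(-\mathrm{KL}(\PP_0\|\PP_j))\ge2\varepsilon.
\]
Since $\zeta\ge ch^{\nu+1/2}$, the first claim follows.

For fixed points and $n\ge2$, choose instead $h^{2s}=c_3\ln N/N$. At least $M/2$ of the supports contain at most $2N/M$ points each. Let $\bar\PP$ be the average of the corresponding $\PP_j$. Under $\PP_0$, their likelihood ratios are independent, with mean one and second moment at most $\exp(CNb^2/M)\le N^{Cc_3}$. Also $M\ge c/h\ge c\,c_3^{-1/(2s)}N^{1/(4s)}$. For small $c_3$, the variance of $d\bar\PP/d\PP_0$ is thus at most $2N^{Cc_3}/M\le1$, and the total variation distance is at most $1/2$. With $\mathcal A=\bigcap_j\mathcal A_j$, either $\PP_0(\mathcal A^c)\ge1/4$ or $\PP_j(\mathcal A)\ge1/4$ for some $j$. This gives the bound $c(\ln N/N)^\kappa$. The larger of the two bounds proves the second claim.
\end{proof}

\begin{remark}
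Let $\nu>2$ and $\sigma_f>0$, let $X_a$ have interior points, and suppose Assumption~\ref{A3} holds on the whole ball $\|f_i\|_k\le B$. Then the two theorems solve Problem~\ref{prob} up to logarithmic factors. If in addition $B$ is small, $n\ge2$, and $\varepsilon\le1/8$, the optimal excess for fixed sample points is of exact order $(\ln(N/\varepsilon)/N)^\kappa$ for large $N$.
\end{remark}

\begin{remark}\label{rem:band}
A uniform error bound alone cannot give this rate. Fix a small $h$ in Steps 1--3 and let $b$ vary. Both $0$ and $f^j$ lie within $Cb$ of the model $\mu=0$, and every controller has excess at least $cb$ for one of them. So the linear dependence on the error in Theorem~\ref{thm:upper}(ii) is sharp when only that error is known. The uniform error cannot be of smaller order than $N^{-\nu/(2\nu+n)}$ over a Mat\'ern ball, since this limit already applies to approximate maximization \cite{scarlett}.
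\end{remark}

\section{CASE STUDY}\label{sec:case}

We illustrate the results on an example whose benchmark can be computed by hand. As in \cite{source}, take $g=I_2$, $X=[-5,5]^2$, and $X_a=[-3,-2]^2$. Let $X_b$ be the closed unit disc, let $T=1$, and let
\[
f(x)=\Omega\,\varphi(\|x\|^2)\,[-x_2,\ x_1]^T,
\]
where $\Omega>0$ and $\varphi$ is smooth, compactly supported, and equal to $1$ on $[0,50]$. This drift belongs to every Mat\'ern space.

Since $x^Tf(x)=0$, we have $|\frac{d}{dt}\|x\||\le\|u\|$, with equality for radial inputs. Hence, for every $\Omega$,
\[
u_f^*(x_0)=\|x_0\|-1\le3\sqrt2-1<3.25.
\]
Assumption~\ref{A3} holds with $d_0=1/4$ and $c_b=\sqrt2$, because the curves in (c) satisfy $\|x\|\le3\sqrt2+1/4<4.75$. By Theorem~\ref{thm:upper}, a sufficiently fine grid gives $\|u\|\le3.25$ until arrival, with probability at least $1-\varepsilon$.

In comparison, $\|f\|\ge2\sqrt2\,\Omega$ on $X_a$. Any certificate that requires the actuators to dominate the drift needs at least that much input. With an exact model and fixed funnel parameters, the initial input of the law in \cite{source} is $-f(x_0)$ plus a term independent of $\Omega$, so it also grows linearly in $\Omega$. For \eqref{law}, a larger $\Omega$ raises the number of samples that the theorem asks for, and leaves the limiting peak unchanged.

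For $\nu=5/2$, \eqref{grid} gives excess $\zeta$ with $N$ of order $\zeta^{-7/3}$, up to logarithms. A guarantee based only on the uniform error needs order $\zeta^{-14/5}$ in the worst case, by Remark~\ref{rem:band}. These comparisons are asymptotic. Our constants come from Gr\"onwall's inequality and can be very large when $LT$ is large.

\section{CONCLUSION AND FUTURE WORK}

For a fully actuated system, a funnel centered on the optimal trajectory of the GP mean meets the deadline for every data set. Under Assumptions~\ref{A1}--\ref{A4} with $\nu>2$ and gridded data, its peak input until arrival approaches the known-model optimum at the minimax rate, up to logarithms. The bound \eqref{main} does not cover the input that holds the state in the goal after time $\tau$. Our results leave open the sharp rates for $\nu\le2$, for componentwise input limits, and for active state constraints.

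\end{document}
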